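# A Cauchy threshold for breakdown points of M-estimators in linear models with fixed designs

Claude

*Autonomous unpublished manuscript*

**Abstract:** At a fixed design $X$ with $N$ points, a robust M-estimator with variation exponent $r$ breaks down at about $\mathcal M(X,r)$ outliers. For $0<r<1$ this number can far exceed its $L_1$ counterpart, but the objective function is not convex. We determine how large $\mathcal M(X,r)/N$ must be to guarantee that an easily computed estimator, chosen with knowledge of the design, has a breakdown point bounded away from zero in all dimensions. The critical level $c_r$ is the probability of the tail that carries half of the $r$th absolute moment of the Cauchy distribution.

If $\mathcal M(X,r)/N\ge\alpha>c_r$, then after the deletion of a suitable, arbitrarily small fraction of the design points, the $L_1$ and Huber estimators have breakdown points above a positive constant independent of the sample size and the dimension. At every level $\alpha<c_r$, no weighting of these estimators gives such a guarantee. Under a complexity hypothesis, implied by the exponential circuit hardness of decoding binary linear codes, neither does any regression and scale equivariant estimator computed by circuits of polynomial size. This last statement concerns breakdown at exactly fitted data, and allows unlimited precomputation on the design.

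*AMS subject classification:* Primary: 62F35, 62J05; Secondary: 62K99, 46B09, 68Q17.

*Key words and phrases:* Breakdown point, $L_1$ estimator, M-estimator, Planned experiments, Preprocessing, Stable distribution.

*Running title:* A threshold for breakdown points

## 1 Introduction

Let
$$y=X\beta+\varepsilon$$
be a *linear model* with $N$ observations and $p$ parameters. The rows $x_1^T,\dots,x_N^T$ of $X$ form the *design*. The design is *fixed* throughout, so that only responses can be corrupted. The *breakdown point* of an estimator $\widehat\beta$ is then
$$\varepsilon^*(\widehat\beta,y,X)=\frac1N\min\Big\{M:\ \sup_{\tilde y\in B(y,M)}\|\widehat\beta(\tilde y,X)\|=\infty\Big\},$$
where $B(y,M)$ consists of the vectors that differ from $y$ in at most $M$ coordinates.

An estimator is *regression equivariant* if adding $X\vartheta$ to $y$ adds $\vartheta$ to the estimate. Müller (1995) proved that such estimators obey
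$$\varepsilon^*(\widehat\beta,y,X)\le\frac1N\left\lfloor\frac{N-\mathcal N(X)+1}{2}\right\rfloor,\tag{1}$$
where $\mathcal N(X)$ is the largest number of design points in a proper subspace of $\mathbb R^p$. The bound is largest for designs in *general position*, those in which any $p$ points are linearly independent.

An *M-estimator* minimizes $\sum_n\varphi(y_n-x_n^T\beta)$. Suppose that $\varphi$ is absolutely continuous, even, nonnegative, unbounded, nondecreasing on $[0,\infty)$, subadditive up to an additive constant, and regularly varying with exponent $r\in[0,1]$. Extending work of He et al. (1990) and Ellis and Morgenthaler (1992), Mizera and Müller (1999) showed that, for all $y$,
$$\frac{\mathcal M(X,r)}N\le\varepsilon^*(\widehat\beta,y,X)\le\frac{\mathcal M(X,r)+1}N,\tag{2}$$
where, with $0^0=0$,
$$\mathcal M(X,r)=\min\Big\{|E|:\ \sum_{n\in E}|x_n^T\beta|^r\ge\sum_{n\notin E}|x_n^T\beta|^r\ \text{ for some }\beta\ne0\Big\}.$$
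They also showed that $\mathcal M(X,r)$ is nonincreasing in $r$, and that $\mathcal M(X,0)/N$ is the right side of (1).

Robustness therefore improves as $r$ decreases, while convexity is lost as soon as $r<1$. Can some of the gain be kept by an estimator that is easy to compute? In a planned experiment this question has a special form. The design is known before the responses are, and it may be used many times. It is thus reasonable to allow any amount of work on $X$, and to count only the work that is left when $y$ arrives.

The usual way to exploit knowledge of $X$ is to weight the observations and apply the $L_1$ estimator (Giloni, Sengupta and Simonoff, 2006). Gaussian designs with $N/p$ large need no weights (Candès and Tao, 2005; Dwork, McSherry and Talwar, 2007); Wang, Xu and Tang (2011) studied them for $r<1$.

On the negative side, several particular robust estimators are hard to compute (Bernholt, 2006), and so is $\ell_r$ minimization for $r<1$ (Ge, Jiang and Ye, 2011). There are related hardness results for subspace recovery (Hardt and Moitra, 2013), for sparse vectors in subspaces (Bhattiprolu et al., 2025), and for bounded distance decoding (Kudria and Luo, 2026). Finding a nearest codeword remains hard after preprocessing of the code (Bruck and Naor, 1990; Feige and Micciancio, 2004). To our knowledge, this literature does not treat preprocessing together with a guarantee on $\mathcal M(X,r)$.

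We show that the answer changes at an explicit level $c_r$ of $\mathcal M(X,r)/N$. At any level above $c_r$, every design has a large subdesign on which the $L_1$ estimator has a dimension-free breakdown point. At any level below $c_r$, weighting fails for some designs. Under the complexity hypothesis (U) stated below, so does every estimator that is tractable in the sense of Section 2. For the purpose of guaranteeing a positive breakdown point, linear programming on a subdesign thus has the same threshold as arbitrary efficient computation.

Section 2 contains the theorems and Section 3 comments on their assumptions. The extreme exponents are considered in Section 4, and leverage and sparse recovery in Section 5. All proofs are collected in Section 6.

## 2 The main result

Let $C$ be a standard Cauchy variable. For $0<r<1$, define $\kappa_r$ and $c_r$ by
$$\mathbb E|C|^r1\{|C|>\kappa_r\}=\tfrac12\,\mathbb E|C|^r,\qquad c_r=\mathbb P(|C|>\kappa_r),\tag{3}$$
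and put $c_0=1/2$ and $c_1=0$. The Cauchy law will describe the values $x_n^T\beta$ at critical designs. No distribution is assumed for the errors.

**Proposition 1.** *For $0\le r<1$,*
$$\int_0^{c_r}\cot^r(\pi u/2)\,du=\frac1{2\cos(\pi r/2)}.$$
*The function $r\mapsto c_r$ is continuous on $[0,1]$ and at most $1/2$. As $r\to1$, we have $c_r\sim(2/\pi)\,2^{-1/(1-r)}$.*

Numerically, $c_{1/4}\approx0.353$, $c_{1/2}\approx0.198$ and $c_{3/4}\approx0.044$.

**Theorem 1.** *Let $0<r<1$, $\alpha>c_r$ and $\gamma>0$. There is an $\varepsilon_0>0$, depending only on $r,\alpha,\gamma$, with the following property. From any design $X$ with $\mathcal M(X,r)\ge\alpha N$, at most $\gamma N$ points can be deleted so that the remaining design $X'$ satisfies*
$$\mathcal M(X',1)\ge\varepsilon_0N.$$

By (2), the $L_1$ and Huber estimators computed from the retained observations have breakdown point at least $\varepsilon_0$ at every $y$. The deleted set does not depend on $y$.

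Deletion is a special case of *weighting*, which applies an estimator to $(Wy,WX)$ for a diagonal matrix $W$. The next theorem shows that $c_r$ cannot be lowered, even if all weights are admitted.

**Theorem 2.** *For every $\eta>0$ and all sufficiently large $p$, there is a design $X$ in general position such that*
$$\mathcal M(X,r)\ge(c_r-\eta)N\qquad\text{for all }r\in[0,1],\tag{4}$$
*while $\mathcal M(WX,1)\le p^{-1/3}N$ for every diagonal matrix $W$.*

Theorems 1 and 2 are unconditional. To treat general estimators we need a model of computation. Let $X$ have integer entries, and let $\ell\ge2$ be the length of its binary encoding. We call a single-valued, regression equivariant estimator *$k$-tractable at $X$* if it has the following two properties.

**(T1) Computation:** for each $b\ge1$, there is a Boolean circuit with at most $(b\ell)^k$ gates that computes every coordinate of $\widehat\beta(y,X)$ to within $1$, for all integer vectors $y$ with $b$-bit entries.

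**(T2) Bias:** if $M<N\varepsilon^*(\widehat\beta,0,X)$, then $\|\widehat\beta(y,X)\|\le2^{\ell^k}$ for all $y\in B(0,M)$.

The circuits in (T1) may depend on $X$ in any way.

Our hypothesis concerns *constraint systems*. Such a system has $K$ variables $z_1,\dots,z_K$ with values in an alphabet of size $Q$. Each constraint lists the permitted values of at most three variables. A set $O$ of variables is declared *visible*, and the system is *injective* if no two solutions agree on $O$. A circuit *inverts* the system if it maps $z_O$ to $z$ for every solution $z$.

**(U) Hardness of inversion:** for every $k'$ there is a $K$ such that, for infinitely many $Q$, some injective system with $K$ variables and alphabet size $Q$ cannot be inverted by a circuit with $Q^{k'}$ gates.

**Theorem 3.** *Assume (U). For every $\eta>0$ and $k\ge1$ there is a $\delta>0$ with the following property. For arbitrarily large $p$, there is an integer design $X$ in general position that satisfies (4), and for which*
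$$\varepsilon^*(\widehat\beta,0,X)\le p^{-\delta}$$
*holds for every estimator that is $k$-tractable at $X$. The encoding length of $X$ is polynomial in $p$.*

**Corollary 1.** *Fix $0<r<1$ and $\alpha>0$, and consider the following assertion.*

> *There are $k$ and $\varepsilon_0>0$ such that every integer design with $\mathcal M(X,r)\ge\alpha N$ admits a $k$-tractable estimator with breakdown point at least $\varepsilon_0$ at all $y$.*

*The assertion is true if $\alpha>c_r$. Under (U), it is false if $\alpha<c_r$.*

These results have three limits. The case $\alpha=c_r$ is not decided. The constant $\varepsilon_0$ may be much smaller than $\alpha$. Finally, we do not claim that the subdesign in Theorem 1 can be found in polynomial time; choosing it is part of the precomputation.

## 3 Discussion of the assumptions

Condition (T1) covers every polynomial time algorithm, including one that consults a table of polynomial length prepared from $X$ at unlimited cost.

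Condition (T2) is automatic for *scale equivariant* estimators, those with $\widehat\beta(ty,X)=t\widehat\beta(y,X)$ for $t>0$. Indeed, $B(0,M)$ is a cone, so such an estimator is either unbounded or zero on it. Some condition of this kind is needed. Without it, an estimator could postpone exhaustive search until the data have exponentially many digits, when the search would count as polynomial.

Any injective system can be inverted with a table of at most $Q^K$ entries. Hypothesis (U) asks only that the exponent cannot be bounded independently of $K$. It is a worst-case hypothesis, and it follows from either of two familiar ones.

**Proposition 2.** *Hypothesis (U) holds if there is a $\gamma>0$ for which one of the following is true for infinitely many $n$.*

*(a) Some injective map on $\{0,1\}^n$, computed by a circuit of size $O(n)$, cannot be inverted on its range by a circuit of size $2^{\gamma n}$.*

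*(b) For some binary linear code of length $n$, no circuit of size $2^{\gamma n}$ corrects all error patterns of weight below half the minimum distance.*

Injectivity enters naturally. At a fixed design, and below the bound (1), exact fitting is itself the inversion of an injective map: the map that sends $\beta$ and a sparse vector $e$ to $X\beta+e$.

## 4 Special cases: $r=0$ and $r=1$

For $r=0$ the threshold is $1/2$. At the designs of Theorem 3, an M-estimator with slowly varying $\varphi$, such as $\varphi(u)=\log(1+u^2)$, attains (1) and has breakdown point at least $1/2-\eta$. Under (U), a $k$-tractable estimator retains at most $p^{-\delta}$ at $y=0$. Advance knowledge of the design therefore does not secure even a fixed fraction of (1).

For $r=1$ the threshold is $0$, in agreement with the tractability of the $L_1$ estimator. Proposition 1 describes the passage to this case. For every $r<1$ there is a range of levels at which no tractable substitute can be guaranteed under (U), but its length is exponentially small in $1/(1-r)$.

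## 5 Applications

Deletion cannot be omitted from Theorem 1. Take $p=1$, $x_1=N-1$ and $x_2=\dots=x_N=1$. Then $\mathcal M(X,1)=1$, whereas $\mathcal M(X,r)/N\to1/2$ for each $r<1$.

In this example the leverage point is obvious. In higher dimensions, each direction $\beta$ has its own leverage points, those with large $|x_n^T\beta|$. Theorem 1 says that above $c_r$ one small set of deletions controls all directions together. In the designs of Theorem 2, every observation is a leverage point for some direction.

The results also apply to sparse recovery. Suppose that the columns of $X$ form a basis of the kernel of a measurement matrix. Then $\mathcal M(X,r)>M$ is the $\ell_r$ null space property of order $M$ (see Gribonval and Nielsen, 2007). By Theorem 1, this property at an order $\alpha N$ with $\alpha>c_r$ implies that weighted $\ell_1$ minimization, with fixed weights in $\{0,1\}$, recovers every vector with fewer than $\varepsilon_0N$ nonzero entries. By Theorem 2, the implication is false for $\alpha<c_r$, whatever fixed weights are used.

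## 6 Proofs

**Proof of Proposition 1.** If $u$ is uniform on $(0,1)$, then $\cot(\pi u/2)$ has the law of $|C|$. Also, $\mathbb E|C|^r=1/\cos(\pi r/2)$. Hence $c_r$ is the unique point that divides the integral of $\cot^r(\pi u/2)$ over $(0,1)$ into equal parts, which is the stated equation. The integrand is nonincreasing, so $c_r\le1/2$ and $\kappa_r\ge1$. Dominated convergence gives continuity on $[0,1)$.

Let $r\to1$. For fixed $c>0$, the integral over $(0,c)$ diverges and that over $(c,1)$ stays bounded. Thus $c_r\to0$. With $a=\pi c_r/2$, the equation gives
$$a^{1-r}\big(1+O(a^2)\big)=\tfrac12\big(1+O((1-r)^2)\big).$$
This shows first that $a$ is exponentially small in $1/(1-r)$, and then that $a\sim2^{-1/(1-r)}$. □

**Proof of Proposition 2.** Fix $k'$ and let $j$ be a large constant.

(a) We may assume that gates have at most two inputs. Divide the output wires into $j$ groups and the other wires into $j$ groups, each of size $O(n/j)$. Use one variable for each group, and declare the output groups visible. Every gate constrains at most three variables. The resulting system is injective, with $K=2j$ and $Q=2^{O(n/j)}$. For large $j$ we have $Q^{k'}\le2^{\gamma n}$ for all large $n$.

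(b) Divide the error vector into $j$ pieces and the parity checks into $j$ groups. Introduce variables for the pieces, for the running sums of their weights, and for the running sums of their contributions to each group of checks. Each update of a running sum involves three variables. Require the total weight to be below half the minimum distance, and declare the final check values visible. This system is injective, with $K=j^2+2j$ and $Q=2^{\lceil n/j\rceil}$. An inverting circuit yields a decoder with $Q^{k'}+O(n^2)$ gates, which is below $2^{\gamma n}$ for large $j$ and $n$. □

### Designs above the threshold

The proof of Theorem 1 follows the plan of the factorization theorems of Nikishin (1970), Rosenthal (1973) and Maurey (1974), in which an inequality for finite families of functions is converted into a change of density. That stable laws govern subspaces of $L_1$ is an idea from this theory; see also Aldous (1981). The step particular to our problem is Lemma 2, which derives the required inequality from $\alpha>c_r$ alone.

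Fix $r$ and $\alpha>c_r$. Let $\zeta$ have characteristic function $\exp(-|t|^s)$. We can choose $s\in(1,2)$, $\kappa>0$ and $\lambda\in(0,1/4]$ so that
$$\mathbb P(|\zeta|>\kappa)\le\alpha-\lambda,\qquad \mathbb E|\zeta|^r1\{|\zeta|>\kappa\}\ge(\tfrac12+\lambda)\,\mathbb E|\zeta|^r.\tag{5}$$
Indeed, both inequalities hold strictly for $s=1$ if $\kappa$ is slightly below $\kappa_r$ and $\lambda$ is small. They persist for $s$ near $1$, because the laws converge weakly and $|\zeta|^r$ is uniformly integrable. For the latter, take $r<r'<1$ and note that $\mathbb E|\zeta|^{r'}$ is a constant multiple of $\int_0^\infty(1-e^{-t^s})t^{-1-r'}dt$, which is bounded for $1\le s\le2$.

Let $\zeta_1,\zeta_2,\dots$ be independent copies of $\zeta$. For finite vectors $u,v$, put
$$\Omega(u,v)=\sum_j\big(|u_j|^r|v_j|^{s-r}+|v_j|^r|u_j|^{s-r}\big).$$

**Lemma 1.** *For every $\rho>0$ there is an $\omega>0$ such that, whenever $\sum_j|u_j|^s=\sum_j|v_j|^s=1$,*
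$$\operatorname{Cov}\Big(1\Big\{\Big|\sum_j\zeta_ju_j\Big|>\kappa\Big\},\ 1\Big\{\Big|\sum_j\zeta_jv_j\Big|>\kappa\Big\}\Big)\le\rho+\frac{\Omega(u,v)}\omega.$$

**Proof.** The covariance is at most $1$, so it suffices to show that it tends to $0$ along every sequence with $\Omega(u,v)\to0$. For $|a|\le|b|$, the mean value theorem gives
$$\big||a+b|^s-|a|^s-|b|^s\big|\le5|a||b|^{s-1}\le5|a|^r|b|^{s-r}.$$
The joint characteristic function of the two sums is $\exp(-\sum_j|tu_j+t'v_j|^s)$. It therefore tends to $\exp(-|t|^s-|t'|^s)$. The pair converges in law to two independent copies of $\zeta$, and $\zeta$ has no atoms. □

Let $V$ be the column space of $X$. We regard its elements as functions of $n$, and write $\langle h\rangle=N^{-1}\sum_nh(n)$ and $\|f\|_r=\langle|f|^r\rangle^{1/r}$.

**Lemma 2.** *There is a $\delta_0=\delta_0(r,\alpha)>0$ such that, if $\mathcal M(X,r)\ge\alpha N$, every finite family $(f_j)$ in $V$ satisfies*
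$$\delta_0\Big\|\Big(\sum_j|f_j|^s\Big)^{1/s}\Big\|_r\le\Big(\sum_j\|f_j\|_r^s\Big)^{1/s}.$$

**Proof.** Put $A=(\sum_j|f_j|^s)^{1/s}$, normalize so that $\langle A^r\rangle=1$, and denote the right side by $d$. The set $I=\{n:A(n)^r\ge\lambda\}$ satisfies $\langle A^r1_I\rangle\ge1-\lambda$. Define
$$F=\sum_j\zeta_jf_j\in V,\qquad E=\{n\in I:|F(n)|>\kappa A(n)\}.$$
For each $n$, the variable $F(n)$ has the law of $A(n)\zeta$. Since $(1-\lambda)(\frac12+\lambda)\ge\frac12+\frac\lambda4$, (5) gives
$$\mathbb E\big[\langle|F|^r1_E\rangle-\tfrac12\langle|F|^r\rangle\big]\ge\tfrac\lambda4\,\mathbb E|\zeta|^r.$$

Let $\mathcal B$ be the event $|E|\ge\alpha N$. Outside $\mathcal B$, the expression in brackets is nonpositive by the assumption on $X$. Hölder's inequality, applied for each $n$, yields
$$\tfrac\lambda4\,\mathbb E|\zeta|^r\le\mathbb E\big[1_{\mathcal B}\langle|F|^r\rangle\big]\le(\mathbb E|\zeta|)^r\,\mathbb P(\mathcal B)^{1-r}.$$
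Thus $\mathbb P(\mathcal B)\ge\pi_0$ for a constant $\pi_0=\pi_0(r,\alpha)>0$. The mean of $|E|/N$ is at most $\alpha-\lambda$, so
$$\operatorname{Var}(|E|/N)\ge\lambda^2\pi_0.$$

For $n\in I$, let $u^n=(f_j(n)/A(n))_j$. Expand the variance and apply Lemma 1 with $\rho=\lambda^2\pi_0/2$. This gives
$$\frac1{N^2}\sum_{n,n'\in I}\Omega(u^n,u^{n'})\ge\rho\omega.\tag{6}$$
On the other hand, for each $n'\in I$,
$$\frac1N\sum_{n\in I}\sum_j|u_j^n|^r|u_j^{n'}|^{s-r}\le\frac1\lambda\sum_j\|f_j\|_r^r\,|u_j^{n'}|^{s-r}\le\frac{d^r}\lambda,$$
by Hölder's inequality with exponents $s/r$ and $s/(s-r)$. The left side of (6) is therefore at most $2d^r/\lambda$. Hence $d^r\ge\lambda\rho\omega/2$. □

**Proof of Theorem 1.** We may assume $\gamma\le\alpha/2$. Consider the compact convex sets
$$\mathcal W=\{w\in[0,1]^N:\langle w\rangle\ge1-\gamma/2\},\qquad \mathcal H=\operatorname{conv}\{|f|^s:f\in V,\ \|f\|_r=1\}.$$
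By Lemma 2, every $h\in\mathcal H$ satisfies $\langle h^{r/s}\rangle\le\delta_0^{-r}$. Put $B=(2/\gamma)^{s/r}\delta_0^{-s}$. Markov's inequality shows that $w=1\{h\le B\}$ belongs to $\mathcal W$, and clearly $\langle wh\rangle\le B$. By the minimax theorem, a single $w\in\mathcal W$ satisfies $\langle wh\rangle\le B$ for all $h\in\mathcal H$.

Retain the points in $S=\{n:w(n)\ge1/2\}$. At most $\gamma N$ points are deleted, and
$$\langle|f|^s1_S\rangle\le2B\qquad\text{for all }f\in V\text{ with }\|f\|_r=1.\tag{7}$$

Let $\beta\ne0$. Since $\mathcal M(X,r)>0$, the vector $f=X\beta$ is nonzero, and we normalize it by $\|f\|_r=1$. The set $\{|f|^r\ge1/2\}$ carries at least half of $\sum_n|f(n)|^r$, so it has at least $\alpha N$ elements. At least $\alpha N/2$ of them lie in $S$. Consequently $\langle|f|1_S\rangle\ge2^{-1/r}\alpha/2$.

If $E\subseteq S$ carries at least half of $\sum_{n\in S}|f(n)|$, then Hölder's inequality and (7) give
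$$2^{-1/r}\alpha/4\le\langle|f|1_E\rangle\le(|E|/N)^{1-1/s}(2B)^{1/s}.$$
As $s>1$, this bounds $|E|/N$ from below by a positive function of $r,\alpha,\gamma$. □

### Designs near the threshold

From now on $\|\cdot\|_1$ is the unnormalized $\ell_1$ norm. Both negative results use the next lemma. It rests on the classical use of stable variables for embeddings (see Johnson and Schechtman, 1982).

Let $U$ be a $D\times p$ matrix of rank $p$, with column space $\mathcal V$. Let $\xi_1,\dots,\xi_D$ be nonnegative, possibly dependent variables with mean $1$. Let $C_1,\dots,C_D$ be independent standard Cauchy variables, independent of the $\xi_l$. Put
$$a=(\xi_lC_l)_{l\le D},\qquad Z(g)=\sum_l\xi_l|g_l|.$$

**Lemma 3.** *For every $\eta>0$ there are a finite set $\mathcal R\subset(0,1)$, a number $\vartheta>0$ and an integer $a_0\ge6$ with the following property. Suppose that for each $g\in\mathcal V$ with $\|g\|_1=1$ there is a $\sigma\in[1/D,1]$ such that*
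$$\mathbb E|Z(g)-\sigma|^r\le\vartheta\sigma^r\qquad\text{for }r\in\mathcal R.\tag{8}$$
*Let $A$ have $N=D^{a_0}$ independent rows distributed as $a$. Then, with probability $1-o(1)$, the design $\tilde AU$ satisfies (4) for every matrix $\tilde A$ whose entries are within $2^{-D}$ of those of $A$. The term $o(1)$, as $D\to\infty$, depends only on $\eta$.*

**Proof.** By Proposition 1, we can choose $\mathcal R$ so that every $r$ with $c_r>\eta$ has some $\bar r\in\mathcal R$ with $\bar r\ge r$ and $c_{\bar r}\ge c_r-\eta/2$. Since $\mathcal M$ is nonincreasing in the exponent, it suffices to prove $\mathcal M(\tilde AU,r)\ge(c_r-\eta/2)N$ for each $r\in\mathcal R$. Fix such an $r$.

*Expectation.* The variable $a^Tg$ has the law of $Z(g)C$, with $C$ independent of $Z(g)$. Put $t=(\sigma\kappa_r)^r$, so that $1/D\le t\le\kappa_r^r$. By (3),
$$\mathbb E\big||\sigma C|^r-t\big|=(1-2c_r)t.$$
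Choose $\vartheta$ with $\vartheta\,\mathbb E|C|^r\le\eta/4$ for all $r\in\mathcal R$. Then (8) implies
$$\mathbb E\big||a^Tg|^r-t\big|\le(1-2c_r+\eta/4)\,t.\tag{9}$$

*Uniform convergence.* Consider the functions
$$h_{g,t}(a)=\big||a^Tg|^r-t\big|-t,\qquad\|g\|_1\le1,\quad0\le t\le\kappa_r^r.$$
They satisfy $|h_{g,t}(a)|\le\|a\|_\infty^r$. Put $r'=(1+r)/2$ and $\Lambda=D^{6/(1-r)}$. Since $\mathbb E\|a\|_\infty^{r'}\le D\,\mathbb E|C|^{r'}$,
$$\mathbb E\|a\|_\infty^r1\{\|a\|_\infty>\Lambda\}=O(D^{-2}).$$
By Markov's inequality, the corresponding sample mean is at most $D^{-3/2}$ with probability $1-o(1)$.

On the set $\|a\|_\infty\le\Lambda$, we have $|h_{g,t}|\le\Lambda$ and
$$|h_{g,t}-h_{g',t'}|\le\Lambda^r\|g-g'\|_1^r+2|t-t'|.$$
The truncated functions thus have a uniform $D^{-2}$-net with $\exp(O(D\log D))$ elements. Choose $a_0$ so that $N\ge\Lambda^2D^6$ for all $r\in\mathcal R$. By Hoeffding's inequality, the sample mean of a given net element deviates from its expectation by more than $D^{-2}$ with probability at most $2e^{-D^2/2}$.

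Hence, with probability $1-o(1)$, the sample means of all $h_{g,t}$ are within $O(D^{-3/2})$ of their expectations. Replacing $A$ by $\tilde A$ changes them by at most $2^{-rD}$.

*Conclusion.* Let $g\in\mathcal V$ with $\|g\|_1=1$, take $t$ as in (9), and put $u_n=|(\tilde Ag)_n|^r$. Since $t\ge1/D$, for large $D$ we obtain
$$\sum_n|u_n-t|\le(1-2c_r+\eta/2)Nt.$$
If $|E|\le(c_r-\eta/2)N$, it follows that
$$\sum_{n\in E}u_n-\sum_{n\notin E}u_n\le\sum_n|u_n-t|+(2|E|-N)t\le-\eta Nt/2<0.\qquad\square$$

**Proof of Theorem 2.** Apply Lemma 3 with $D=p$, with $U$ the identity and with all $\xi_l=1$. Condition (8) holds with $\sigma=1$. The design $X=A$ has independent Cauchy entries and is almost surely in general position.

Let $E_j=\{n:|x_{nj}|>p^{1/3}\}$. Its expected size is at most $(2/\pi)p^{-1/3}N$. By Chernoff's inequality, with probability $1-o(1)$ we have $|E_j|\le p^{-1/3}N$ for all $j$.

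Since $\mathbb E|C|1\{|C|\le t\}=\pi^{-1}\log(1+t^2)$, the two sums
$$\sum_j|x_{nj}|1\{|x_{nj}|\le p^{1/3}\},\qquad\sum_j|x_{nj}|1\{p^{1/3}<|x_{nj}|\le p^{3/4}\}$$
have means asymptotic to $\frac2{3\pi}p\log p$ and $\frac5{6\pi}p\log p$, respectively. Their terms lie in $[0,p^{3/4}]$. By Chernoff's inequality, each sum is within five percent of its mean, except with probability at most $\exp(-c\,p^{1/4})$ for a constant $c>0$. As $N$ is polynomial in $p$, with probability $1-o(1)$ every row satisfies
$$\sum_{j:\,n\in E_j}|x_{nj}|\ge\sum_{j:\,n\notin E_j}|x_{nj}|.$$

Let $W$ have diagonal entries $w_n$. Multiply the last inequality by $|w_n|$ and sum over $n$. For at least one $j$, we get $\sum_{n\in E_j}|w_nx_{nj}|\ge\sum_{n\notin E_j}|w_nx_{nj}|$. Taking the $j$th unit vector for $\beta$ gives $\mathcal M(WX,1)\le|E_j|$. □

### Designs that encode a constraint system

We first turn a constraint system into linear equations whose unknowns are grouped in blocks. A solution of the system will occupy a bounded number of blocks, whereas every homogeneous solution will have a fixed part of its mass spread over many blocks. Random combinations of the blocks then form the design.

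The vectors $\chi(v)$ below are those of Kautz and Singleton (1964). Products of small code gadgets are a known way of creating gaps in parameterized complexity; see Li, Lin and Liu (2024) and the references there. The random combination step is related to the distance amplification of Alon et al. (1992).

Fix an injective system. In what follows $K$ is fixed, and $Q$ is sufficiently large in terms of $K$ and $\eta$. By adding forced variables, merging constraints and adding trivial ones, we may assume the following:

- $K\ge3$, and the constraints are $(I_i,R_i)$ for $i=1,\dots,m$, with $m=\binom K3+1$.
- Each $I_i$ is a triple of variables, and $R_i$ is its set of permitted values.
- Every variable belongs to some $I_i$, and $R_m$ permits all $Q^3$ values.

Choose a prime $q$ between $Q^{1/(2K)}$ and $2Q^{1/(2K)}$, and put $H=\lfloor q/(12K)\rfloor$. Identify the symbols of the alphabet with distinct polynomials of degree below $2K$ over $\mathbb F_q$. Let $\mathcal E=\mathbb R^{\mathbb F_q\times\mathbb F_q}$. For a symbol $v$, let $\chi(v)\in\mathcal E$ be the uniform probability vector on the graph of $v$.

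For a set $I$ of variables, $\mathcal E^{\otimes I}$ denotes the tensor product with one factor for each variable in $I$, equipped with the $\ell_1$ norm of the entries. We write $\mathcal E^{\otimes K}$ when all variables are used. For these norms, the norm of a tensor product of operators is the product of their norms.

A *block* is a pair $b=(i,v)$ with $v=(v_j)_{j\in I_i}\in R_i$. It carries an unknown $g_b\in\mathcal E^{\otimes I_i^c}$. All unknowns together form a vector $g\in\mathbb R^D$. Define
$$G_i(g)=\sum_{v\in R_i}\Big(\bigotimes_{j\in I_i}\chi(v_j)\Big)\otimes g_{(i,v)}\in\mathcal E^{\otimes K},$$
with each factor placed in the position of its variable. Let $\Pi:\mathcal E^{\otimes K}\to\mathcal E^{\otimes O}$ sum over the positions outside $O$. Given visible values $z_O$, consider the equations
$$G_1(g)=\dots=G_m(g),\qquad\Pi G_1(g)=\bigotimes_{j\in O}\chi(z_j).\tag{10}$$

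A solution $z$ of the constraint system gives a solution $g^z$ of (10), namely
$$g^z_{(i,v)}=1\{v=z_{I_i}\}\bigotimes_{j\notin I_i}\chi(z_j).$$
It has exactly $m$ nonzero blocks, and these blocks determine $z$. Its entries are multiples of $q^{-K}$.

Let $\mathcal V$ be the space of homogeneous solutions of (10), and let $p=\dim\mathcal V$. Then
$$Q\le p\le D\le Q^5.\tag{11}$$
The upper bound follows from $D\le mQ^3q^{2K}$ and $q^{2K}\le4^KQ$. For the lower bound, $\mathcal V$ contains all vectors that are supported on the blocks of constraint $m$ and annihilated by $G_m$. These form a space of dimension at least $(Q^3-q^6)q^{2(K-3)}\ge Q$.

**Lemma 4.** *There is a $\sigma_K>0$, depending only on $K$, such that for every $g\in\mathcal V$ and every set $S$ of at most $H$ blocks,*
$$\sum_{b\notin S}\|g_b\|_1\ge\sigma_K\|g\|_1.$$
*In particular, a nonzero $g\in\mathcal V$ has more than $H$ nonzero blocks.*

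**Proof.** Denote the left side by $\tau$. Let $\Sigma$ be the set of symbols that occur in the blocks of $S$, so that $|\Sigma|\le3H$. Two graphs meet in fewer than $2K$ points. For $v\in\Sigma$, the set $\Gamma_v$ of points on the graph of $v$ and on no other graph from $\Sigma$ therefore has at least $q-6KH\ge q/2$ elements.

Define $\Phi:\mathbb R^\Sigma\to\mathcal E$ and $\Psi:\mathcal E\to\mathbb R^\Sigma$ by
$$\Phi\nu=\sum_{v\in\Sigma}\nu_v\chi(v),\qquad(\Psi u)_v=\frac q{|\Gamma_v|}\sum_{x\in\Gamma_v}u_x.$$
Then $\|\Phi\|\le1$, $\|\Psi\|\le2$, and $\Psi\Phi$ is the identity. Let $P_j$ act on $\mathcal E^{\otimes K}$ as $\Phi\Psi$ in position $j$.

Let $G$ be the common value of the $G_i(g)$, and let $G_i^S$ be the part of the sum $G_i(g)$ that comes from blocks in $S$. Then $\|G-G_i^S\|_1\le\tau$, and $P_jG_i^S=G_i^S$ for $j\in I_i$. It follows that $\|G-P_jG\|_1\le3\tau$ for every $j$. By telescoping,
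$$\|G-P_1\cdots P_KG\|_1\le3\cdot2^K\tau.\tag{12}$$

Regard $\nu=\Psi^{\otimes K}G$ as a signed measure on $\Sigma^K$. The measure $\Psi^{\otimes K}G_i^S$ vanishes at all points that violate constraint $i$. Hence $|\nu|$ has mass at most $2^K\tau$ on those points. Let $\nu'$ be the restriction of $\nu$ to the solutions of the constraint system. Then $\|\nu-\nu'\|_1\le m2^K\tau$, and (12) gives
$$\|G-\Phi^{\otimes K}\nu'\|_1\le(m+3)2^K\tau.\tag{13}$$

Apply $\Psi^{\otimes O}\Pi$, an operator of norm at most $2^K$. It annihilates $G$, because $g$ is a homogeneous solution. It maps $\Phi^{\otimes K}\nu'$ to the marginal of $\nu'$ on the visible variables. By injectivity, no cancellation occurs in this marginal, so its norm is $\|\nu'\|_1$. Thus $\|\nu'\|_1\le(m+3)4^K\tau$, and (13) yields
$$\|G\|_1\le2(m+3)4^K\tau.$$

Finally, applying $\Psi$ to $G_i^S$ in the three positions of $I_i$ separates its terms. Therefore
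$$\sum_{v:\,(i,v)\in S}\|g_{(i,v)}\|_1\le8\|G_i^S\|_1\le8(\|G\|_1+\tau).$$
Summing over $i$ and adding $\tau$ bounds $\|g\|_1$ by a multiple of $\tau$ that depends only on $K$. □

Next we need multipliers that are almost always zero, but whose weighted sums are nearly constant. A truncated St. Petersburg distribution has both properties; the truncation argument goes back to Feller (1945).

Let $J$ be a positive integer independent of $Q$, and put $T=\lfloor\sqrt H\rfloor$. For large $Q$ we have $T2^J\le H$. Let
$$\mathbb P(\xi=T2^j)=\frac1{JT2^j}\quad(j=1,\dots,J),$$
and let $\xi=0$ otherwise. Then $\mathbb E\xi=1$, and $\theta=\mathbb P(\xi\ne0)$ lies between $1/(2JT)$ and $1/T$. Give each block $b$ an independent copy $\xi_b$, shared by all its coordinates. In the notation of Lemma 3, $Z(g)=\sum_b\xi_b\|g_b\|_1$.

**Lemma 5.** *For every $g\in\mathcal V$ with $\|g\|_1=1$, there is a $\sigma\in[\sigma_K,1]$ such that, for all $0<r<1$,*
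$$\mathbb E|Z(g)-\sigma|^r\le(2/J)^{r/2}+(2/J)^{1-r}.$$

**Proof.** Summing geometric series gives, for $t>0$,
$$\mathbb P(\xi>t)\le\frac2{Jt},\qquad\mathbb E\,\xi^21\{\xi\le t\}\le\frac{2t}J.\tag{14}$$
Write $\gamma_b=\|g_b\|_1$, and put
$$Z'=\sum_b\xi_b\gamma_b1\{\xi_b\gamma_b\le1\},\qquad\sigma=\mathbb EZ'\le1.$$
Fewer than $H$ blocks have $\gamma_b>1/H$. The other blocks are never truncated, and by Lemma 4 their total mass is at least $\sigma_K$. Thus $\sigma\ge\sigma_K$.

By (14), $\operatorname{Var}Z'\le2/J$ and $\mathbb P(Z(g)\ne Z')\le2/J$. Also, $Z(g)-Z'$ is nonnegative and has mean at most $1$. Hölder's inequality gives
$$\mathbb E|Z'-\sigma|^r\le(2/J)^{r/2},\qquad\mathbb E(Z(g)-Z')^r\le(2/J)^{1-r},$$
and the claim follows by adding these bounds. □

After multiplication by $q^3$, the coefficients in (10) are integers of absolute value at most $q^3$. By Cramer's rule, $\mathcal V$ has an integer basis matrix $U$ whose entries have $O(D\log D)$ bits.

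**Lemma 6.** *Given $\eta$ and $K$, we can choose $J$ so that, for all large $Q$, there is an integer matrix $\bar A$ with $N=D^{a_0}$ rows and $D$ columns that has the following properties.*

*(i) Its entries have $O(DN)$ bits.*

*(ii) For each block, at most $2\theta N$ rows have a nonzero entry in that block.*

*(iii) The design $X=\bar AU$ satisfies (4).*

*(iv) The design $X$ is in general position.*

**Proof.** By Lemma 5, we can fix $J=J(K,\eta)$ so that (8) holds. Note that $\sigma_K\ge1/D$ for large $Q$. Draw $A$ as in Lemma 3, and put $L=DN$. Obtain $\tilde A$ by rounding every Cauchy variable down to a multiple of $2^{-L}$, and let $\bar A=2^L\tilde A$. We show that each property holds with probability $1-o(1)$.

With this probability all the Cauchy variables are at most $(DN)^2$ in absolute value, which gives (i). Property (ii) follows from Chernoff's inequality and a union bound over the blocks. Rounding changes the entries of $A$ by at most $H2^{-L}\le2^{-D}$, so Lemma 3 gives (iii).

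For (iv), call a block *active* in row $n$ if its multiplier in that row is nonzero. Let $W_n\subseteq\mathbb R^p$ be the span of the rows of $U$ that belong to these blocks. We claim that, with probability $1-o(1)$,
$$\dim\sum_{n\in E}W_n\ge|E|\qquad\text{whenever }|E|\le p.\tag{15}$$

The active set of a row can be generated as the union of two independent sets, each containing the blocks independently with a common probability of at least $\theta/2$. For a set $E$ of $j$ rows, expose the resulting $2j$ sets in turn. As long as the span obtained so far is proper, choose $\beta\ne0$ orthogonal to it. By Lemma 4, $U\beta$ has more than $H$ nonzero blocks. The next set increases the dimension unless it misses all of them, which has conditional probability at most $e^{-\theta H/2}$.

If (15) fails for $E$, at least $j$ of the $2j$ steps fail to increase the dimension. The probability that this happens for some $E$ is at most
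$$\sum_{j\ge1}\big(4Ne^{-\theta H/2}\big)^j=o(1),$$
since $\theta H\ge\sqrt H/(2J)$ grows as a power of $Q$, while $N\le Q^{5a_0}$.

Condition on multipliers that satisfy (15). Rado's (1942) theorem states that finitely many subspaces have linearly independent representatives if every $j$ of them span a space of dimension at least $j$. The determinant of any $p$ rows of $X$ is therefore a nonzero polynomial, of degree $p$, in the rounded Cauchy variables. These variables are independent and have no atom heavier than $2^{-L}$. By the usual induction on the number of variables (Schwartz, 1980), the determinant vanishes with probability at most $p2^{-L}$. Since $N^pp2^{-L}\to0$, property (iv) follows. □

**Proof of Theorem 3.** Let $X=\bar AU$ be constructed from an injective system as above. By (11) and Lemma 6(i), its encoding length satisfies $\ell\le Q^{a_1}\le p^{a_1}$ for large $Q$. The exponent $a_1$ depends on $\eta$, but not on $K$.

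Suppose that $\widehat\beta$ is $k$-tractable at $X$ and that
$$\varepsilon^*(\widehat\beta,0,X)>2m\theta.\tag{16}$$
We construct a circuit that inverts the system.

Given the visible part of a solution $z$, compute some rational solution $g^0$ of (10) by Gaussian elimination. Then $g^0-g^z=U\beta$ for some $\beta$, and
$$\bar Ag^0=X\beta+e,\qquad e=\bar Ag^z.$$
By Lemma 6(ii), the vector $e$ has at most $2m\theta N$ nonzero entries.

Let $\|U\|_\infty$ be the largest absolute row sum of $U$. Let $R$ be the smallest common multiple of the denominators of $g^0$ that exceeds $4q^K\|U\|_\infty(2^{\ell^k}+1)$. The vector $y=R\bar Ag^0$ has integer entries. By regression equivariance,
$$\widehat\beta(y,X)=R\beta+\widehat\beta(Re,X).$$
By (16) and (T2), the last term has norm at most $2^{\ell^k}$. If $\beta'$ is the output of the circuit from (T1), then every entry of $g^0-U\beta'/R$ is within $q^{-K}/4$ of the corresponding entry of $g^z$. Rounding to multiples of $q^{-K}$ recovers $g^z$, and hence $z$.

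For large $Q$, the equations (10) have at most $Q^5$ rows and columns. All numbers in the computation have length polynomial in $Q$ and $\ell^k$, with degree independent of $K$. Apart from one use of (T1), we have only used table lookup for $\chi$ and rational arithmetic. The whole circuit therefore has at most $Q^{k'}$ gates for large $Q$, where $k'$ depends only on $k$ and $\eta$.

Now take the $K$ and the systems that (U) supplies for this $k'$. For infinitely many $Q$, inequality (16) fails for every estimator that is $k$-tractable at $X$. For fixed $K$, the number $T$ is of order $Q^{1/(4K)}$. Using (11), we conclude for large such $Q$ that
$$\varepsilon^*(\widehat\beta,0,X)\le\frac{2m}T\le Q^{-1/(5K)}\le p^{-1/(25K)}.$$
Since $p\ge Q$, these dimensions are arbitrarily large. □

**Proof of Corollary 1.** Let $\alpha>c_r$, and take $X'$ from Theorem 1 with $\gamma=1/2$. Use the lexicographically smallest $L_1$ estimate from the retained observations. It exists because $X'$ has rank $p$. This estimator is regression and scale equivariant, so (T2) holds. Linear programming gives (T1) with an absolute exponent, the retained set being built into the circuit. By (2), the breakdown point is at least $\mathcal M(X',1)/N\ge\varepsilon_0$ at all $y$.

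If $\alpha<c_r$, apply Theorem 3 with $\eta=c_r-\alpha$. For each $k$, the bound $p^{-\delta}$ falls below any given $\varepsilon_0$. □
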